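# Learning from the Noise in Pairwise Similarity and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy similar and unlabeled (nSU) classification builds a classifier from unlabeled points and from pairs that are reported, sometimes falsely, to share a class. Existing guarantees require that the true pairs mix freely, or that their sampling weights be known and bounded away from zero. A survey respondent, however, truthfully names only someone she knows. We ask what can be learned when the true pairs lie, with arbitrary unknown weights, in an unknown acquaintance graph that joins each person to at most a fraction $s$ of the population. The answer reverses the role of the noise. Clean pairs can be worthless, while any positive noise rate $\rho$ permits agnostic learning provided that

$$s<\min\Big\{\frac{\pi_{\max}-R^*}{2},\ \pi_{\min}-R^*\Big\}.$$

Here $\pi_{\max}\ge\pi_{\min}$ are the class-priors and $R^*$ is the best error in the hypothesis class. This threshold is sharp around every value of the prior and of $R^*$. Below it, for classifiers and graphs of VC dimension $V$, the excess risk from $n_{\rm S}$ pairs and $n_{\rm U}$ unlabeled points is $O(\sqrt{V/(\rho n_{\rm S})}+\sqrt{V/n_{\rm U}})$, and the first term is optimal. The noise rate and the priors are estimated at the same rate, without irreducibility.

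**Keywords:** similarity learning, selection bias, identifiability, agnostic learning

## 1. Introduction

Class labels on sensitive matters are hard to collect, and weakly supervised learning replaces them with cheaper evidence. One such source is a survey in which each respondent names someone who shares her opinion. Bao et al. (2018) learned a classifier from these similar pairs and unlabeled data. Wu et al. (2022) allowed a fraction $\rho$ of the answers to be false and removed the resulting bias.

Both analyses start from the assumption that the members of a pair are independent given their labels. In their Appendix C, Wu et al. note that a person may be paired mostly with a few others. They multiply the density of the true pairs by a weight $w(x,x')$ and correct the risk by dividing by $w$. This requires $w$ to be known and bounded away from zero. Yet the weight describes who knows whom, so it is usually unknown and usually zero.

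Their weighted model has a feature that the correction does not use: the weight acts on the true pairs only. True answers stay inside social circles and need not show how the opinions of different circles are related. False answers cross between circles. This suggests our question: *can one discard the true answers and learn from the false ones?*

If the acquaintance graph were known, every observed pair outside it would be a certified dissimilar pair. We assume that the graph is unknown, that the false pairs may be a tiny minority, and that the class-posterior is arbitrary. The true pairs can then be arranged to imitate the false pairs of another labeling. We determine when this imitation can succeed, and obtain the following results.

- The class-posterior is the unique solution, up to exchanging the class names, of a variational problem that does not involve $w$ (Theorem 1).
- Below an explicit threshold on $s$, one estimator learns the classifier, the priors and the noise rate at the parametric rate (Theorem 2).
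- The noise is necessary, the threshold is exact, and the effective number of pairs is $\rho n_{\rm S}$ (Theorems 3–5).

Section 2 gives the model and earlier work. Sections 3 and 4 construct the estimator, and Section 5 bounds its error. Section 6 gives the lower bounds and Section 7 concludes. Proofs are in the appendices.

## 2. Problem Setup and Related Work

### 2.1 Preliminaries

Let $(X,Y)$ take values in $\mathcal X\times\{\pm1\}$, with marginal $P$, priors $\pi_\pm\in(0,1)$ and regression function $m(x)=\mathbb E[Y\mid X=x]$. We write $\mu[\phi]=\int\phi\,d\mu$, $\mu^2=\mu\otimes\mu$, $(u\otimes v)(x,x')=u(x)v(x')$ and $\phi_+=\max\{\phi,0\}$. The letter $C$ denotes universal constants, and the usual measurability conditions on suprema are assumed.

Let $\mathcal F$ be a class of $\pm1$-valued classifiers that is closed under negation. The risk is

$$R(f)=\Pr(f(X)\ne Y)=\tfrac12(1-P[mf]).$$

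Let $f^*$ minimize it over $\mathcal F$, and put $R^*=R(f^*)$. The Bayes classifier need not belong to $\mathcal F$. Pairs cannot reveal the names of the classes, so the excess risk is

$$\mathcal E(f)=\min\{R(f),R(-f)\}-R^*.$$

With $\pi_{\rm d}=2\pi_+\pi_-$ and $\pi_{\rm s}=1-\pi_{\rm d}$, the laws of independently drawn similar and dissimilar pairs are

$$dP_{\rm s}=\frac{1+m\otimes m}{2\pi_{\rm s}}\,dP^2,\qquad dP_{\rm d}=\frac{1-m\otimes m}{2\pi_{\rm d}}\,dP^2 .$$

### 2.2 Noisy Similarity among Acquaintances

**Assumption 1** (Weighted contamination). *We observe $n_{\rm U}$ points from $P$ and $n_{\rm S}$ pairs from*

$$\tilde P=(1-\rho)Q+\rho P_{\rm d},\qquad dQ=w\,dP_{\rm s},$$

*all independently. The weight $w\ge0$ is any function that makes $Q$ a probability measure.*

The pair law is Eq. (A.4) of Wu et al. (2022). With $c=\rho/(2\pi_{\rm d})$, which is half of their mixture proportion $\kappa$, it reads

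$$d\tilde P=c\,(1-m\otimes m)\,dP^2+(1-\rho)\,dQ. \tag{1}$$

A *graph* is a symmetric measurable set $G\subset\mathcal X^2$. Its neighborhoods are $G_x=\{x':(x,x')\in G\}$, and its degree under $\mu$ is $\deg_\mu G=\sup_x\mu(G_x)$. We write $H_G=1-1_G$.

**Assumption 2** (Limited acquaintance). *Some graph $G$ in a given family $\mathcal G$ satisfies $\deg_PG\le s$ and $(1-\rho)Q(G^c)\le\beta\rho$.*

The parameter $\beta$ allows a few true pairs between strangers. The main case is $\beta=0$.

Let $V\ge1$ bound the VC dimensions of $\mathcal F$, of $\mathcal G$, and of the family of all neighborhoods of graphs in $\mathcal G$. For example, people in $\mathbb R^d$ may be acquainted when $(x-x')^\top M(x-x')\le1$ for an unknown matrix $M$. With linear classifiers, this gives $V=O(d^2)$. The learner does not know $G$, $w$, $\rho$, $\beta$ or the priors.

### 2.3 Related Work

First, guarantees for classification from similar or dissimilar pairs assume independent members given the labels (Bao et al., 2018, 2022; Shimada et al., 2021; Dan et al., 2021). Analyses of dependent pairs in co-training instead assume that each class is well connected (Balcan et al., 2004). We need neither property. The true pairs may form arbitrarily many isolated groups.

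Second, mixture proportions are usually identified through irreducibility, which alone gives no convergence rate (Blanchard et al., 2010). Hirose et al. (2026) replace it with conditional independence, which $Q$ does not satisfy here.

Third, the closest model is the semi-random graph of Makarychev et al. (2012), whose edges are random between clusters and arbitrary inside them. The idea of exploiting the randomness of the wrong edges appears there. They find a cheap cut, and recover the planted cut when the clusters are expanders. Our setting has no expansion, the classes overlap, each individual is seen once, and the goal is prediction on new points.

Finally, Eq. (1) is a low-rank plus sparse decomposition (Chandrasekaran et al., 2011). Ma and Olshevsky (2020) recover a positive rank-one matrix with corrupted rows and columns by filtering extreme ratios, and the median step in our Lemma 1 is in that spirit. Those works observe matrix entries. We only sample from a density that cannot be estimated uniformly, because $m$ is arbitrary. Most of our proof addresses this difference.

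## 3. Learning from the False Pairs

### 3.1 Risk Expression without the Weight

Call $(c',h)$, with $c'\ge0$ and $h:\mathcal X\to[-1,1]$, an *envelope* if

$$d\tilde P\le c'(1-h\otimes h)\,dP^2$$

outside some graph of degree at most $s$. This notion depends only on $P$, $\tilde P$ and $s$.

**Theorem 1.** *Let $\rho>0$ and $\beta=0$. Suppose that $P(m>0)>2s$ and $P(m<0)>s$, or that the same holds for $-m$. Then $(c,m)$ is an envelope, and every envelope $(c',h)$ with $c'\le c$ has $c'=c$ and $h=\pm m$ almost everywhere. Hence the envelope with the least $c'$ gives, up to exchanging the class names,*

$$R(f)=\frac{1-P[hf]}2,\qquad \pi_+=\frac{1+P[h]}2,\qquad \rho=c'\big(1-P[h]^2\big). \tag{2}$$

Appendix A contains the proof, which needs no bound on the complexity of the graphs. The theorem identifies the whole posterior even when $|m|$ is everywhere small, so irreducibility plays no role.

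### 3.2 Empirical Implementation

With finite samples, the envelope inequality can be checked only against test functions. We build these in three steps.

- $\mathcal S$ consists of $\emptyset$, $\mathcal X$, the sets $\{f=1\}$ for $f\in\mathcal F$, and all neighborhoods of graphs in $\mathcal G$.
- $\mathcal B_k$ consists of the sets obtained from members of $\mathcal S$ by at most $k$ binary operations $\cap,\cup,\setminus$. Intermediate results may be reused.
- $\mathcal C_k$ consists of the finite sums $\sum_j\lambda_j1_{B_j}$ with $B_j\in\mathcal B_k$ and $\sum_j|\lambda_j|\le1$.

The test class $\mathcal T_k$ consists of the functions

$$T(x,x')=\frac{\psi_+(x)}{\max\{1,k\chi(x)\}}\,1_B(x'),\qquad \psi,\chi\in\mathcal C_k,\quad B\in\mathcal B_k .$$

They take values in $[0,1]$ and include the indicators of all rectangles with sides in $\mathcal B_k$.

Let $\hat P$ and $\hat S$ be the empirical laws of the unlabeled points and of the pairs. The empirical violation of the envelope inequality is

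$$\hat D(c',h,G')=\sup_{T\in\mathcal T_k}\Big\{\hat S[TH_{G'}]-c'\hat P^2[TH_{G'}(1-h\otimes h)]\Big\}\ \ge0 .$$

It involves $h$ only through one soft label in $[-1,1]$ for each unlabeled point.

## 4. Estimating the Prior and the Noise Rate without Irreducibility

We minimize $c'$ with a penalty on the violation, and substitute the result into Eq. (2). The algorithm takes a slack $\gamma>0$ and sets $k=\lceil(4/\gamma)^{C_1}\rceil$, where $C_1$ is the universal constant of Lemma 3.

> **Algorithm 1**
>
> **Input:** the two samples, $\mathcal F$, $\mathcal G$, $s$ and $\gamma$.
>
> **Stage 1.** Let $(\hat c,\hat h,\hat G)$ minimize $c'+12k^2\hat D(c',h,G')$ over $c'\ge0$, soft labels $h$, and $G'\in\mathcal G$ with $\deg_{\hat P}G'\le s+\gamma/4$. Set $\hat\pi=(1+\hat P[\hat h])/2$ and $\hat\rho=\hat c\,(1-\hat P[\hat h]^2)$.
>
> **Stage 2.** Return a minimizer $\hat f\in\mathcal F$ of $\hat R(f)=(1-\hat P[\hat hf])/2$.

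If no graph is admissible, the output is arbitrary. Otherwise the minimum exists, since the graphs have finitely many traces on the data and the objective is continuous and coercive in $(c',h)$.

## 5. Error Bound Analysis

For $\pi\ge1/2$, define

$$s^*(\pi,r)=\min\Big\{\frac{\pi-r}{2},\ 1-\pi-r\Big\}.$$

**Theorem 2.** *There is a universal constant $C_2$ with the following property. Let Assumptions 1 and 2 hold with $\rho>0$ and $s+\gamma\le s^*(\pi_{\max},R^*)$. For $\delta\in(0,1)$, put $\ell=V+\log(2/\delta)$ and*

$$\alpha=\Big(\frac2\gamma\Big)^{C_2}\left(\sqrt{\frac{\ell}{\rho\,n_{\rm S}}}+\sqrt{\frac{\ell}{n_{\rm U}}}+\beta\right).$$

*If $\alpha\le1$, then with probability at least $1-\delta$ there is a sign $\iota$ such that*

$$\sup_{f\in\mathcal F}|\hat R(f)-R(\iota f)|\le\alpha,\qquad|\hat\pi-\pi_\iota|\le\alpha,\qquad|\hat\rho/\rho-1|\le\alpha .$$

*In particular, $\mathcal E(\hat f)\le2\alpha$.*

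The bound does not depend on $w$, and it improves as the noise grows. Balanced classes, which the original nSU estimator excludes, have threshold $(1-2R^*)/4$. The largest possible threshold is $1/3$, attained at $\pi_{\max}=2/3$ and $R^*=0$.

The proof occupies Appendices B and C. Its main step, Lemma 3, shows that a violation of size $\varepsilon$ against the tests changes the risks by only $O(\varepsilon)$. Discretization alone gives a small power of $\varepsilon$. To obtain the linear bound, we magnify any larger discrepancy to constant size and contradict the discretized estimate.

## 6. Lower Bounds

In this section $\beta=0$, the domain is finite, and $\mathcal F$ contains all classifiers. The first result shows that the noise is indispensable.

**Theorem 3.** *Let $\rho=0$ and $s,\eta>0$. There are $P$, $w$ and a graph $G$ of degree at most $s$ such that every learner, even one that knows all three, has $\mathbb E\,\mathcal E(\hat f)\ge1/2-\eta$ for some model with $\pi_+=1/2$ and $R^*=0$. This holds for all sample sizes.*

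For $s<1/4$, Theorem 2 learns these same models once any positive amount of noise is added.

The second result shows that the threshold cannot be raised anywhere.

**Theorem 4.** *Let $s>0$, $\rho_0\in(0,1/2]$, $\pi\in[1/2,1)$ and $0\le r<1-\pi$, with $s\ge s^*(\pi,r)$. Every neighborhood of $(\pi,r,\rho_0)$ contains the parameters $(\pi_{\max},R^*,\rho)$ of two models on at most six points that have graphs of degree at most $s$, share the same $P$ and $\tilde P$, and satisfy*

$$\min_f\{\mathcal E_1(f)+\mathcal E_2(f)\}>0 .$$

*No learner is consistent on both.*

By Theorems 2 and 4, consistent learning on a neighborhood of $(\pi,r)$ is possible for all VC classes if and only if $s<s^*(\pi,r)$.

The third result shows that the dependence on $V$, $\rho$ and $n_{\rm S}$ is optimal throughout the interior of that region.

**Theorem 5.** *Let $r>0$, $0<s<s^*(\pi,r)$, $\rho\in(0,1]$ and $J\ge1$. There is a family of models with $V=2J+3$, $\pi_+=\pi$ and $R^*\le r$, sharing $P$, $Q$ and a graph of degree at most $s$, on which every learner has*

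$$\sup\mathbb E\,\mathcal E(\hat f)\ge\frac{r(\pi-r)}{16}\min\Big\{1,\sqrt{\frac J{\rho\,n_{\rm S}}}\Big\}.$$

These three theorems are proved in Appendix D.

## 7. Conclusion

When true similarity reports are confined to unknown acquaintances, the false reports are what make classification possible. We found the exact degree of acquaintance up to which they suffice, and the optimal rate in the number of pairs.

The results are statistical. We do not give an efficient implementation of Stage 1, the exponent $C_2$ is large, and we do not claim that the $n_{\rm U}$ term is optimal. The results also rely on the false pairs following $P_{\rm d}$, as in the model of Wu et al. (2022).

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $\mu$ be a probability measure, $\deg_\mu G\le s$ and $g\in(0,1]$. Let $u,v$ take values in $[-1,1]$, with $\mu(u\ge g)\ge2s+g$ and $\mu(u\le-g)\ge s+g$. If $\mu^2[H_G(v\otimes v-u\otimes u)_+]\le\xi$, then*

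$$\min_\pm\mu[|u\mp v|]\le80\sqrt\xi/g^3 .$$

**Proof.** The case $\xi=0$ follows by a limit, so let $\xi>0$ and put $\tau=4\sqrt\xi/g^3$. The claim is trivial unless $\tau\le1/10$.

Call $x$ *good* if $\int H_G(x,y)(v_xv_y-u_xu_y)_+\,d\mu(y)\le\sqrt\xi$. By Markov's inequality, the other points have mass at most $\sqrt\xi\le g/2$. Let $A$ and $N$ be the sets of good points with $u\ge g$ and $u\le-g$, respectively. Then $\mu(A)\ge2s+g/2$ and $\mu(N)\ge s+g/2$.

If $x$ is good and $\mu(B)\ge s+g/4$, then $\mu(B\setminus G_x)\ge g/4$. Therefore

$$v_xv_y-u_xu_y\le\tau g^2\quad\text{for some }y\in B. \tag{A.1}$$

Put $a=v/u$ on $A\cup N$, and let $b$ be a median of $a$ on $A$. Replacing $v$ by $-v$ if needed, assume $b\ge0$. Apply (A.1) with $B=A\cap\{a\ge b\}$ if $v_x\ge0$, and with $B=A\cap\{a\le b\}$ otherwise. Dividing by $u_y\ge g$ gives

$$b\,v_x\le u_x+\tau g\quad\text{for every good }x. \tag{A.2}$$

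Taking $x\in A$ with $a_x\ge b$ gives $b^2\le1+\tau$. Taking $x\in N$ gives $ba_x\ge1-\tau$, so $b>0$. For $x\in N$, (A.1) with $B=N$ also gives $a_xa_y\le1+\tau$ for some $y\in N$. Hence

$$\frac{1-\tau}{b}\le a_x\le b\,\frac{1+\tau}{1-\tau}\qquad(x\in N).$$

In particular $b^2\ge(1-\tau)^2/(1+\tau)$. Since $\tau\le1/10$, these bounds imply $|b-1|\le3\tau$, and $|a-1|\le3\tau$ on $N$.

Finally, for any good $x$, (A.1) with $B=N$ gives $a_yv_x\ge u_x-\tau g$ for some $y\in N$. Together with (A.2), this yields $|u_x-v_x|\le4\tau$. Thus $\mu[|u-v|]\le4\tau+2\sqrt\xi\le5\tau$. ∎

**Proof of Theorem 1.** By Eq. (1), $(c,m)$ is an envelope. Let $(c',h)$ be an envelope with graph $G'$ and $c'\le c$, and put $v=\sqrt{c'/c}\,h$. Since $Q\ge0$, almost everywhere outside $G'$ we have

$$m\otimes m-v\otimes v\ge1-c'/c\ge0 .$$

Lemma 1 applies to $u=m$ or $u=-m$, with $\xi=0$ and small $g$, and gives $v=\pm m$. The complement of $G'$ has positive measure, so the display forces $c'=c$. Eq. (2) follows from $P[m]=\pi_+-\pi_-$ and $2\pi_{\rm d}=1-P[m]^2$. ∎

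## Appendix B. Stability against Test Functions

In this appendix $\mu$ is a finitely supported probability measure, $G\in\mathcal G$ has $\deg_\mu G\le s$, and $H=H_G$. The functions $u,v$ map the support of $\mu$ to $[-1,1]$. Define

$$\|e\|_*=\sup_{B\in\mathcal B_1}|\mu[e1_B]| .$$

Every section $H(\cdot,y)=H(y,\cdot)$ is the indicator of a set in $\mathcal B_1$.

Fix $f\in\mathcal F$ and put $B_\pm=\{f=\pm1\}$. Say that $u$ *has margin $g$* if

$$\mu[u1_{B_+}]\ge2s+g,\qquad\mu[u1_{B_-}]\le-(s+g).$$

The first lemma uses the multicalibration construction of Hébert-Johnson et al. (2018), a relative of weak regularity (Frieze and Kannan, 1999).

**Lemma 2.** *For $g,\eta\in(0,1]$ there is an integer $k_0=k_0(g,\eta)$ with $2/g\le k_0\le(2/(g\eta))^C$ such that the following holds. If $u$ has margin $g$ and*

$$\mu^2[1_{A\times A'}H(v\otimes v-u\otimes u)]\le1/k_0\quad\text{for all }A,A'\in\mathcal B_{k_0},$$

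*then $\min_\pm\|u\mp v\|_*\le\eta$.*

**Proof.** Let $L\ge30/g$ be an integer, $t=1/L$ and $k_0=81L^5$. We construct $(\bar u,\bar v):\mathcal X\to(t\mathbb Z\cap[-1,1])^2$ such that every joint level set $A$ and every $B\in\mathcal B_1$ satisfy

$$|\mu[(u-\bar u)1_{A\cap B}]|\le t\mu(A\cap B)+t^3, \tag{B.1}$$

and likewise for $v$.

Start from $(0,0)$. If (B.1) fails, move $\bar u$ by $t$ on $A\cap B$, in the direction given by the sign of the integral. The new value lies in $[-1,1]$, because it is between the old value and the mean of $u$ on $A\cap B$. The step lowers $\mu[(u-\bar u)^2]$ by

$$2t\,|\mu[(u-\bar u)1_{A\cap B}]|-t^2\mu(A\cap B)\ge2t^4 .$$

Treat $v$ in the same way. The two squared errors initially sum to at most 2, so the process stops within $L^4$ steps. Each step uses at most one operation to form $B$ and three to update the level sets. Thus the level sets, of which there are at most $9L^2$, belong to $\mathcal B_{k_0}$.

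Put $\omega(A)=t\mu(A)+t^3$. Then $\sum_A\omega(A)\le10t$, so $\|u-\bar u\|_*\le10t$ and $\|v-\bar v\|_*\le10t$. Write $u\otimes u-\bar u\otimes\bar u=(u-\bar u)\otimes u+\bar u\otimes(u-\bar u)$ and apply (B.1) to the sections of $H$. For level sets $A,A'$, this gives

$$|\mu^2[1_{A\times A'}H(u\otimes u-\bar u\otimes\bar u)]|\le\omega(A)\mu(A')+\mu(A)\omega(A'),$$

and likewise for $v$. The function $\bar v\otimes\bar v-\bar u\otimes\bar u$ is constant on each $A\times A'$. Summing over the rectangles where it is positive,

$$\mu^2[H(\bar v\otimes\bar v-\bar u\otimes\bar u)_+]\le81L^4/k_0+40t=41t .$$

The function $\bar u$ has margin $g-10t\ge2g/3$. Hence $\mu(\bar u\ge g/3)\ge2s+g/3$ and $\mu(\bar u\le-g/3)\ge s+g/3$. Applying Lemma 1 to $\bar u,\bar v$ gives

$$\min_\pm\|u\mp v\|_*\le20t+C\sqrt t/g^3 .$$

A sufficiently large $L$ of order $g^{-6}\eta^{-2}$ makes this at most $\eta$. ∎

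The next lemma makes the estimate linear. Its second step is the minimax argument from the dense model theorem (Reingold et al., 2008; Gowers, 2010).

**Lemma 3.** *There is a universal $C_1$ such that, if $u$ has margin $g\in(0,1]$ and $k\ge(2/g)^{C_1}$, then*

$$\min_\pm\|u\mp v\|_*\le k^2\sup_{T\in\mathcal T_k}\mu^2[TH(v\otimes v-u\otimes u)] .$$

**Proof.** Call the supremum $\varepsilon$. Put $\eta=g^2/20$ and $k_0=k_0(g/4,\eta)$, and choose $C_1$ so that $k\ge6k_0$. If $\varepsilon>1/k_0$, the claim is trivial. Otherwise Lemma 2 gives $\|u-v\|_*\le\eta$, after replacing $v$ by $-v$ if needed.

Put $\sigma=(u+v)/2$, $e=(u-v)/2$ and $\Delta=\|e\|_*$. Then $\sigma$ has margin $g/2$, and

$$\mu^2[TH(e\otimes\sigma+\sigma\otimes e)]\ge-\varepsilon/2\qquad(T\in\mathcal T_k). \tag{B.2}$$

*Step 1: against tests, $e$ acts like a function bounded by $M=2\Delta/g$.* Define

$$\chi_\pm(x)=\pm\int_{B_\pm\setminus G_x}\sigma\,d\mu,\qquad E_\pm(x)=\int_{B_\pm\setminus G_x}e\,d\mu .$$

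Each $\chi_\pm$ is a combination of the sections $H(\cdot,y)$ with total coefficient mass at most 1, so $\chi_\pm\in\mathcal C_k$. The margin and the degree bound give $\chi_\pm\ge g/2\ge1/k$. Also $|E_\pm|\le\Delta$.

For $\psi\in\mathcal C_k$, substitute $T(x,y)=\psi_+(x)1_{B_\pm}(y)/(k\chi_\pm(x))$ into (B.2). This gives

$$\pm\mu[\psi_+e]+\mu[\psi_+\sigma E_\pm/\chi_\pm]\ge-k\varepsilon/2 .$$

Hence $|\mu[\psi_+e]|\le M\mu[\psi_+]+k\varepsilon/2$. Applying this to both $\psi$ and $-\psi$,

$$\mu[\psi e]\le M\mu[|\psi|]+k\varepsilon .$$

*Step 2: replace $e$ by a bounded function.* On the finite support of $\mu$, the class $\mathcal C_k$ is a symmetric polytope. By the minimax theorem,

$$\min_{|z|\le1}\max_{\psi\in\mathcal C_k}\mu[\psi(e-Mz)]=\max_{\psi\in\mathcal C_k}\big\{\mu[\psi e]-M\mu[|\psi|]\big\}\le k\varepsilon .$$

So some $z$ with $|z|\le1$ satisfies

$$|\mu[(e-Mz)1_B]|\le k\varepsilon\qquad(B\in\mathcal B_k). \tag{B.3}$$

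*Step 3: magnify.* Suppose that $\Delta>3kk_0\varepsilon$. By (B.3), $\|z\|_*\ge(\Delta-k\varepsilon)/M\ge g/4$.

For $A,A'\in\mathcal B_{k_0}$, the sets $A\setminus G_y$ and $A'\setminus G_x$ lie in $\mathcal B_k$. Thus (B.2) and (B.3) give

$$\mu^2[1_{A\times A'}H(z\otimes\sigma+\sigma\otimes z)]\ge-3k\varepsilon/M\ge-1/k_0 .$$

With $\theta=g/8$, define

$$u'=(1-\theta)\sigma+\theta z,\qquad v'=(1-\theta)\sigma-\theta z .$$

Both take values in $[-1,1]$. Since $|u'-\sigma|\le g/4$, the function $u'$ has margin $g/4$. Moreover,

$$u'\otimes u'-v'\otimes v'=2\theta(1-\theta)(z\otimes\sigma+\sigma\otimes z).$$

Lemma 2 therefore gives $\min_\pm\|u'\mp v'\|_*\le g^2/20$. But

$$\|u'-v'\|_*=2\theta\|z\|_*\ge g^2/16,\qquad\|u'+v'\|_*\ge\|\sigma\|_*\ge g/2 .$$

This is a contradiction. Hence $\|u-v\|_*=2\Delta\le6kk_0\varepsilon\le k^2\varepsilon$. ∎

## Appendix C. Proof of Theorem 2

**Lemma 4.** *Suppose that $\rho n_{\rm S}\ge C\ell$ and $n_{\rm U}\ge2$, and put*

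$$\varepsilon=Ck^2\Big(\sqrt{\ell/(\rho n_{\rm S})}+\sqrt{\ell/n_{\rm U}}\Big)+2\beta .$$

*With probability at least $1-\delta$, the following hold for all $B\in\mathcal S$, $T\in\mathcal T_k$ and $G'\in\mathcal G$:*

$$|(\hat P-P)[1_B]|\le\varepsilon,\qquad|(\hat P-P)[m1_B]|\le\varepsilon, \tag{C.1}$$

$$\hat S[TH_{G'}]\ge c\hat P^2[TH_{G'}(1-m\otimes m)]-c\varepsilon, \tag{C.2}$$

$$\hat D(c,m,G)\le c\varepsilon. \tag{C.3}$$

**Proof.** We use two standard facts about Rademacher averages on any $N$ points.

- A class of sets of VC dimension $d\ge1$ has average at most $C\sqrt{d/N}$ (Vershynin, 2018, Section 8.3). The same bound holds for its absolute convex hull.
- If $\Phi:\mathbb R^q\to\mathbb R$ is $L$-Lipschitz, the average of $\Phi(\mathcal H_1,\dots,\mathcal H_q)$ is at most $\sqrt2L$ times the sum of the averages of the $\mathcal H_j$ (Maurer, 2016).

The family $\mathcal S$ has VC dimension $O(V)$. Symmetrization, contraction and McDiarmid's inequality give (C.1).

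A member of $\mathcal B_k$ is specified by at most $2k$ members of $\mathcal S$ and one of at most $(Ck)^{2k}$ sequences of operations. By Sauer's lemma, $\mathcal B_k$ has VC dimension $O(kV\log(2k))=O(k^2V)$. The map

$$(a_1,a_2,a_3,a_4)\mapsto (a_1)_+a_3a_4/\max\{1,ka_2\}$$

is $Ck$-Lipschitz on $[-1,1]^4$. Hence $\mathcal U=\{TH_{G'}\}$ has Rademacher average at most $Ck^2\sqrt{V/N}$ on any $N$ pairs. Multiplication by the fixed function $1-m\otimes m\in[0,2]$ costs at most a factor of 2.

For $U\in\mathcal U$, the quantity $\hat P^2[U(1-m\otimes m)]$ is within $2/n_{\rm U}$ of the corresponding U-statistic. That statistic is an average, over permutations, of means of $\lfloor n_{\rm U}/2\rfloor$ independent pairs (Hoeffding, 1963). Jensen's inequality, symmetrization and McDiarmid's inequality give

$$\sup_{U\in\mathcal U}|(\hat P^2-P^2)[U(1-m\otimes m)]|\le Ck^2\sqrt{\ell/n_{\rm U}} .$$

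Write $\hat S=\hat S_{\rm d}+\hat S_{\rm s}$ according to the mixture component that generated each pair. By Bernstein's inequality, the number $N$ of false pairs satisfies $|N-\rho n_{\rm S}|\le C\sqrt{\rho n_{\rm S}\ell}$. Given $N$, these pairs are i.i.d. from $P_{\rm d}$. Therefore

$$\sup_{U\in\mathcal U}|\hat S_{\rm d}[U]-\rho P_{\rm d}[U]|\le C\rho k^2\sqrt{\ell/(\rho n_{\rm S})} .$$

Since $\rho P_{\rm d}[U]=cP^2[U(1-m\otimes m)]$, $\rho\le c$ and $\hat S_{\rm s}\ge0$, we obtain (C.2).

The number of true pairs outside $G$ is binomial with mean at most $\beta\rho n_{\rm S}$. By Bernstein's inequality it is at most $2\beta\rho n_{\rm S}+C\ell$, which gives (C.3). For large $C$, each of the six deviation bounds fails with probability at most $\delta/6$. ∎

**Proof of Theorem 2.** For large $C_2$, the condition $\alpha\le1$ implies the hypotheses of Lemma 4 and $\varepsilon\le\gamma/4$. Work on the event of that lemma, and name the classes so that $\pi_+\ge\pi_-$. We have

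$$P[m1_{\{f^*=1\}}]=\pi_+-R^*\ge2(s+\gamma),\qquad-P[m1_{\{f^*=-1\}}]=\pi_--R^*\ge s+\gamma .$$

Use Appendix B with $\mu=\hat P$, $f=f^*$, the graph $\hat G$, and degree bound $s+\gamma/4\le1/3$. By (C.1), $m$ has margin $\gamma/2$, and the true graph $G$ is admissible in Stage 1.

Put $\lambda=1-\hat c/c$ and $H=H_{\hat G}$. Comparing the minimizer with $(c,m,G)$ and using (C.3),

$$0\le\hat D(\hat c,\hat h,\hat G)/c\le\varepsilon+\lambda/(12k^2).$$

In particular $\lambda\ge-12k^2\varepsilon$. Combining this display with (C.2), every $T\in\mathcal T_k$ satisfies

$$\hat P^2\big[TH\big(\lambda+(1-\lambda)\hat h\otimes\hat h-m\otimes m\big)\big]\le\varepsilon':=2\varepsilon+\lambda/(12k^2). \tag{C.4}$$

Suppose that $\lambda\ge0$, and put $v=\sqrt{1-\lambda}\,\hat h$. Dropping the nonnegative constant $\lambda$ from the left side of (C.4) and applying Lemma 3 gives $\min_\pm\|m\mp v\|_*\le k^2\varepsilon'$. Since the sections of $H$ come from $\mathcal B_1$,

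$$|\hat P^2[H(v\otimes v-m\otimes m)]|\le2k^2\varepsilon' .$$

Now take $T=1$ in (C.4). As $\hat P^2[H]\ge1/2$, we get

$$\lambda/2\le3k^2\varepsilon'=6k^2\varepsilon+\lambda/4 .$$

Thus $|\lambda|\le24k^2\varepsilon$, whatever the sign of $\lambda$.

Returning to (C.4), every test satisfies

$$\hat P^2[TH(\hat h\otimes\hat h-m\otimes m)]\le\varepsilon'+2|\lambda|\le52k^2\varepsilon .$$

By Lemma 3, $\|\hat h-\iota m\|_*\le52k^4\varepsilon$ for some sign $\iota$. With (C.1), this yields

$$|\hat P[\hat hf]-\iota P[mf]|\le Ck^4\varepsilon\qquad\text{for all }f\in\mathcal F\text{ and for }f\equiv1 .$$

The bounds on $\hat R$ and $\hat\pi$ follow. Since $1-P[m]^2=4\pi_+\pi_-\ge2\gamma$, we also get $|\hat\rho/\rho-1|\le Ck^4\varepsilon/\gamma$. All three errors are at most $\alpha$ for large $C_2$. Finally,

$$R(\iota\hat f)\le\hat R(\hat f)+\alpha\le\hat R(\iota f^*)+\alpha\le R^*+2\alpha.\qquad∎$$

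## Appendix D. Proofs of Theorems 3–5

Since $\mathcal F$ contains all classifiers here,

$$R^*=\tfrac12(1-P[|m|]),\qquad R(f)-R^*=P[|m|1_{\{fm<0\}}].$$

Put $a_+=\pi-r$ and $a_-=1-\pi-r$. A model with $P[m_+]=a_+$ and $P[(-m)_+]=a_-$ has $\pi_+=\pi$ and $R^*=r$. Densities of pairs are taken with respect to $P^2$.

**Proof of Theorem 3.** Let $P$ be uniform on $N$ points, where $N\ge1/s$ is even. Let $G$ be the diagonal and $w=(N/2)1_G$. For every balanced $m\in\{\pm1\}^N$, the law $Q$ is uniform on the diagonal, so the data do not depend on $m$.

For a uniformly random balanced $m$, we have $\mathbb E[m_im_j]=-1/(N-1)$ when $i\ne j$. Hence $\mathbb E\,(P[mf])^2\le1/(N-1)$ for every $f$, and

$$\mathbb E\,\mathcal E(\hat f)\ge\tfrac12\big(1-(N-1)^{-1/2}\big).$$

Take $N$ large. ∎

**Proof of Theorem 4.** After increasing $r$ slightly, we may assume that $r>0$, $a_->0$ and $s>s^*(\pi,r)$. Let $c=\rho_0/(4\pi(1-\pi))$.

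*Case 1: $a_-\ge s$.* Then $a:=a_+/2<s\le a_-\le2a$. Give each of the points 1, 2, 3 mass $a$, and give point 4 mass $a_--a\in(0,a]$. Split the remaining mass $2r$ between points 5 and 6, with $0<P(6)\le s$. Let

$$m^{(1)}=(1,1,-1,-1,0,0),\qquad m^{(2)}=(1,-1,1,-1,0,0).$$

Both models have parameters $(\pi,r)$. Their false-pair densities $c(1-m^{(i)}\otimes m^{(i)})$ agree except on four undirected edges:

| | edges $12,\,34$ | edges $13,\,24$ |
|---|---|---|
| Model 1 | $0$ | $2c$ |
| Model 2 | $2c$ | $0$ |

In each model, give the true pairs density $2c$ on the two edges marked 0. Their total mass is $2ca_+a_-\le\rho_0/2\le1-\rho_0$. Put the rest of the mass $1-\rho_0$ on $(6,6)$.

All these pairs have positive probability under the model's $P_{\rm s}$, so a weight $w$ exists. Both graphs have degree at most $s$, and the two laws $\tilde P$ coincide. If $f(1)\ne f(2)$, then $\mathcal E_1(f)\ge a$. Otherwise $\mathcal E_2(f)\ge a$.

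*Case 2: $a_-<s$.* Choose $0<\zeta<r$ with $a_-+2\zeta\le s$. On three points, let

$$P=(1-a_--2\zeta,\ \zeta,\ a_-+\zeta),\qquad m=\big(b,\ 0,\ -a_-/P(3)\big),\qquad b=a_+/P(1)\in(0,1).$$

This model has parameters $(\pi,r)$. Spread the true mass $1-\rho_0$ with constant density over $G=\{2,3\}^2$, whose degree is at most $s$. For small $|t|$, define

$$c_t=(1-t)c,\qquad m_t=\frac{bm-t}{\sqrt{(1-t)(b^2-t)}} .$$

Expanding gives

$$c_t(1-m_t\otimes m_t)=c(1-m\otimes m)-\frac{ct}{b^2-t}\,(b-m)\otimes(b-m).$$

The subtracted term vanishes outside $G$. Adding it to the density of the true pairs leaves $\tilde P$ unchanged.

For small $|t|$, that density remains positive on $G$ and $|m_t|<1$. We therefore have a valid model with noise rate $c_t(1-P[m_t]^2)$, whose parameters tend to $(\pi,r,\rho_0)$ as $t\to0$. Here $m_t(1)>0$, while $m_t(2)$ has the sign of $-t$. Zero excess risk requires $f(1)=f(2)$ in one of the two models $\pm t$ and $f(1)\ne f(2)$ in the other. ∎

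**Proof of Theorem 5.** Take points $x_\pm$ of masses $a_\pm$ with $m=\pm1$, and a point $o$ of mass $\min\{s,r\}$ with $m=0$. Let $G=\{(o,o)\}$, and let $Q$ be the point mass on that pair. Divide the remaining mass $q\in[r,2r]$ equally among $J$ couples of further points.

For $\omega\in\{\pm1\}^J$, let $m$ take the values $\tau\omega_j$ and $-\tau\omega_j$ on couple $j$, where

$$\tau=\tfrac14\min\{1,\sqrt{J/(\rho n_{\rm S})}\}.$$

Each model has $\pi_+=\pi$ and $R^*\le r$.

Tell the learner which pairs are false and which member of each false pair is positive. Flipping $\omega_j$ changes the class-conditional law of class $\pm$ by Kullback–Leibler divergence

$$\frac{q\tau}{2J\pi_\pm}\log\frac{1+\tau}{1-\tau}\le\frac{3\tau^2}J,$$

since $q\le2r\le2\pi_\pm$. The divergence between the full samples is thus at most $6\rho n_{\rm S}\tau^2/J\le3/8$. By Pinsker's inequality, their total variation distance is below $1/2$.

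Normalize the output so that $\hat f(x_+)=1$, which does not change $\mathcal E(\hat f)$. Under uniform $\omega$, the output disagrees with the sign of $m$ at each of the $2J$ points with probability at least $1/4$. Their contribution $Z\in[0,1]$ to $R(\hat f)-R^*$ therefore has $\mathbb EZ\ge q\tau/4$. Also $R(-\hat f)-R^*\ge a_+$. Hence $\mathcal E(\hat f)\ge\min\{a_+,Z\}\ge a_+Z$, and $\mathbb E\,\mathcal E(\hat f)\ge a_+r\tau/4$. ∎
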